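\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[fleqn]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\title{On Optimal Group Testing under Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In binomial Group Testing, each of $n$ items is defective with probability $p=1-q$, and algorithms are usually ranked by the mean of the number $T$ of tests. We rank them by $\Mean\e^{\lambda T}$ with $\lambda>0$, which also penalizes variability, and we minimize over all adaptive algorithms, nested or not. For $n\ge2$, individual testing turns out to be optimal if and only if $\lambda\ge\lambda_*=\ln(q^2/p)$. Ungar's cutoff $p=\frac{3-\sqrt5}{2}$ is the point where this curve meets the axis $\lambda=0$.

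For every $p<\frac{3-\sqrt5}{2}$, however small, and every $\lambda\in[\frac23\lambda_*,\lambda_*]$, we determine the minimum of $\lambda^{-1}\ln\Mean\e^{\lambda T}$ to within half a test for all $n$. The Pairwise Testing Algorithm of Yao and Hwang attains it with this accuracy. On a subinterval that ends at $\lambda_*$ and does not depend on $n$, that algorithm is exactly optimal.
\end{abstract}

\section{Introduction}\label{s:intro}

\emph{Group Testing} (GT) goes back to Dorfman \cite{dorfman}. A test is applied to a pool of items and is positive exactly when the pool contains a defective. The task is to classify all items, and each pool may be chosen in the light of the earlier outcomes; see \cite{survey} for a survey. We work throughout under the usual binomial assumptions.
\begin{itemize}
\item[] \underline{A1}: the $n$ items are independent, and each is defective with the same known probability $p\in(0,1)$. We write $q=1-p$.
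\item[] \underline{A2}: any subset can be tested, and tests make no errors.
\item[] \underline{A3}: an algorithm stops only when the status of every item is certain.
\end{itemize}

The classical objective is the mean number of tests. Put $p_U=\frac{3-\sqrt5}{2}$, the root of $p=q^2$ in $(0,1)$. In 1960, Ungar \cite{ungar} proved that no algorithm has a smaller mean than individual testing when $p>p_U$. For smaller $p$, much of the theory concerns the \emph{nested} algorithms of Sobel and Groll \cite{sobel}, which follow a positive test by a test on a proper subset of the contaminated pool. In 1990, Yao and Hwang \cite{yao} showed that the Pairwise Testing Algorithm (PTA) is the optimal nested algorithm for all $n$ precisely when $1-\frac{\sqrt2}{2}\le p\le p_U$. They conjectured that it is optimal among all algorithms when $p$ is close enough to $p_U$ from below. Malinovsky and Skorniakov \cite{ms} extended the nested result to unequal probabilities and order-preserving algorithms. Aldridge \cite{aldridge} showed that a nested algorithm comes within $5\%$ of the entropy bound for all $p\le\frac12$.

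Čižikovienė and Skorniakov \cite{cs} pointed out that the mean is an incomplete guide: a practitioner may well accept a slightly larger mean in return for a much smaller variance. With this motivation they computed the moment generating function of the number of tests of PTA, and derived its variance and limit theorems. Their work describes one algorithm. It leaves open which algorithm such a practitioner should choose.

We study this question for the standard risk-averse criterion \cite{pratt,howard}, the \emph{certainty equivalent}
\begin{equation}\label{e:ce}
C_\lambda(T)=\lambda^{-1}\ln\Mean\e^{\lambda T},\qquad\lambda>0,
\end{equation}
of the number $T$ of tests. For a fixed algorithm, $C_\lambda(T)=\Mean T+\frac\lambda2\Var T+O(\lambda^2)$ as $\lambda\to0$. In source coding, the same criterion was introduced by Campbell \cite{campbell}.

We find the exact boundary, $\lambda_*=\ln(q^2/p)$, between pooling and individual testing. For every $p<p_U$ and $\frac23\lambda_*\le\lambda\le\lambda_*$, we then show that PTA is optimal among \emph{all} algorithms up to half a test. Close to $\lambda_*$ it is exactly optimal for all $n$. There, the moment generating function of \cite{cs} is the smallest one that any algorithm can have. This is a risk-averse counterpart of the Yao--Hwang conjecture, and it holds at every prevalence below Ungar's cutoff, including those where PTA is far from optimal in the mean.

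The difficulty is that a non-nested algorithm can create an arbitrary system of overlapping contaminated pools. We bound the cost of resolving any such system by its cost in an auxiliary problem, where items are queried one at a time under either of two tariffs. The idea of replacing a pooled test by individual ones is Ungar's. The second tariff is what allows the comparison to stay sharp in a region where pooling pays.

Section \ref{s:results} states the results, Section \ref{s:discussion} discusses their meaning and limits, and the appendix contains the proofs.

\section{Results}\label{s:results}

An \emph{algorithm} is a finite decision tree of group tests satisfying A3. It is \emph{$\lambda$-optimal} if it minimizes \eqref{e:ce} among all algorithms for the given $n$ and $p$. Our lower bounds extend to randomized algorithms by conditioning on the random choices.

PTA \cite{yao} repeats the following step while at least two items are unclassified.
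\begin{itemize}
\item[(i)] Test two unclassified items together. If the test is negative, both are good.
\item[(ii)] Otherwise test the first of them. If it is good, the second is defective. If it is defective, the second rejoins the unclassified items.
\end{itemize}
A last remaining item is tested alone. Let $T_n$ be the number of tests that PTA makes, and put $z=\e^\lambda$. Conditioning on the first step shows that $M_n=\Mean z^{T_n}$ satisfies
\begin{equation}\label{e:rec}
M_0=1,\qquad M_1=z,\qquad M_n=pz^2M_{n-1}+(q^2z+pqz^2)M_{n-2}.
\end{equation}
A closed form is given in \cite{cs}. The growth rate of $M_n$ is
\begin{equation}\label{e:alpha}
\alpha=\alpha(\lambda)=\tfrac12\Big(pz^2+\sqrt{p^2z^4+4qz(q+pz)}\Big).
\end{equation}
Finally, let
\[
\lambda_*=\lambda_*(p)=\ln(q^2/p),
\]
which is positive exactly when $p<p_U$.

Our first theorem tells when pooling is worthwhile.

\begin{thm}\label{t:cutoff}
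Let $p\in(0,1)$, $\lambda>0$ and $n\ge2$. Individual testing is $\lambda$-optimal if and only if $\lambda\ge\lambda_*$.
\end{thm}

The main result concerns the region below this boundary.

\begin{thm}\label{t:main}
Let $0<p<p_U$ and $\frac23\lambda_*\le\lambda\le\lambda_*$. For every $n\ge1$, the number $T$ of tests of any algorithm satisfies
\[
\Mean\e^{\lambda T}\ge\alpha(\lambda)^n,
\]
while $\Mean\e^{\lambda T_n}\le\e^{\lambda}\alpha(\lambda)^{n-1}$. Moreover,
\[
n\,\frac{\ln\alpha(\lambda)}{\lambda}\ \le\ \min C_\lambda(T)\ \le\ C_\lambda(T_n)\ \le\ n\,\frac{\ln\alpha(\lambda)}{\lambda}+\frac12,
\]
where the minimum is over all algorithms.
\end{thm}

Near $\lambda_*$ the remaining half test disappears.

\begin{thm}\label{t:exact}
For every $p\in(0,p_U)$ there is $\lambda_0\in(0,\lambda_*)$ such that PTA is $\lambda$-optimal for all $\lambda\in[\lambda_0,\lambda_*]$ and all $n\ge1$.
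\end{thm}

In particular, PTA cannot be improved for all risk-averse users at once, no matter how small the prevalence is.

\begin{cor}\label{c:admissible}
Let $0<p<p_U$ and $n\ge1$. If an algorithm satisfies $\Mean\varphi(T)\le\Mean\varphi(T_n)$ for every increasing convex $\varphi$, then $T$ and $T_n$ have the same distribution.
\end{cor}

The last statement limits how far the interval in Theorem \ref{t:main} can be extended.

\begin{prop}\label{p:half}
Fix $c\in(0,\frac12)$. If $p$ is small enough and $\lambda=c\lambda_*$, then there are algorithms with $\limsup_{n\to\infty}(\Mean\e^{\lambda T})^{1/n}<\alpha(\lambda)$. Hence the constant $\frac23$ in Theorem \ref{t:main} cannot be replaced by a number below $\frac12$.
\end{prop}

\section{Discussion}\label{s:discussion}

\begin{itemize}
\item The number $\lambda_*$ is the largest risk aversion at which pooling can still be justified. It tends to $0$ as $p\uparrow p_U$, so close to Ungar's cutoff even a mild dislike of variability favours individual testing. For $p=0.3$, the interval of Theorem \ref{t:main} is about $[0.33,0.49]$. For $p=0.01$ it is about $[3.06,4.59]$, which describes a strongly risk-averse user; at its left end the optimal certainty equivalent is about $0.67n$.

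\item The lower bounds go beyond information theory. Campbell's inequality \cite{campbell} bounds $C_\lambda(T)$ from below by $n$ times a Rényi entropy of one item. This entropy is less than one bit whenever $p\ne\frac12$, so the inequality cannot detect the cutoff $\lambda_*$.

\item The authors of \cite{cs} stress that PTA suffers little from dilution, since its pools have size two. In the range of Theorem \ref{t:main}, larger or overlapping pools would gain at most half a test even if dilution were absent.

\item Theorem \ref{t:cutoff} is not tied to exponential costs. If $p<p_U$ and $t$ tests cost $\varphi(\e^{\lambda_*t})$, with $\varphi$ increasing and convex, then Jensen's inequality shows that individual testing minimizes the expected cost.

\item Some questions are not settled here. We treat only $\lambda>0$, and the theorems do not imply the original conjecture of Yao and Hwang, which concerns the mean. The value $\lambda_0$ in Theorem \ref{t:exact} comes from a continuity argument, and we do not know whether exact optimality holds on all of $[\frac23\lambda_*,\lambda_*]$. The best constant in Theorem \ref{t:main} is only located in $[\frac12,\frac23]$.
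\end{itemize}

\appendix
\section{Proofs}

In the three lemmas below, and in the proofs of Theorems \ref{t:main} and \ref{t:exact}, we assume that $p<p_U$ and $\frac23\lambda_*\le\lambda\le\lambda_*$. Put
\[
x=\frac q\alpha,\qquad y=\frac p\alpha,\qquad \beta=\frac z\alpha=zx+zy,\qquad W=zy(1+x).
\]
The quadratic equation for $\alpha$ reads
\begin{equation}\label{e:char}
zx^2+zW=1.
\end{equation}
Thus $x,y,W\in(0,1)$. Define
\[
g=\frac{1-W}{1-y},\qquad d=1-g,\qquad \eta=\frac{zx^2}{g^2}.
\]
Direct substitution gives
\begin{equation}\label{e:gd}
gy+d=W,\qquad zx-g=\frac{\beta-1}{1-y},\qquad d-zy=y(zx-g).
\end{equation}
The first lemma collects all the numerical facts that we need.

\begin{lem}\label{l:constants}
We have $1\le\beta\le\sqrt z$, $g\le zx$, $d\ge zy$, $\eta<1$, and
\begin{align}
&d\,\big(\eta d+(1-\eta)y\big)\le z^2y^2,\label{e:C1}\\
&\eta d^2(d-y)\le yg^2(zy-\eta d),\label{e:C2}\\
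&x^2(1-x)<zyg^2,\label{e:C3}\\
&(z-1)x^4<(1-\eta)g^2W.\label{e:C4}
\end{align}
\end{lem}

\noindent\emph{Proof. \underline{Step 1: preliminary bounds.}} Let $\rho=q^2/(pz)$, $w=\sqrt z$ and $v=1-1/z$. The assumption on $\lambda$ says that $1\le\rho\le w$. Note also that $q>\frac12$. Since $zx=q\beta$, $zy=p\beta$ and $1/p=1+q+\rho z$, equation \eqref{e:char} becomes $(\rho+q)\beta^2+z\beta=1+q+\rho z$, or
\[
\beta-1=\frac{(\rho-1)(z-1)}{z+(\rho+q)(\beta+1)}.
\]
Hence $1\le\beta\le\rho\le w$ and $\beta\rho\le z$. By \eqref{e:gd}, $g\le zx$ and $d\ge zy$; in particular $g<1$. Furthermore,
\[
\beta-1\le\frac{(\rho-1)(z-1)}{z+2\rho+1}\le\frac{(z-1)^2}{(w+1)^3},\qquad zy\le pw\le q\sqrt p<\frac12.
\]
Write $d=zy(1+\eps)$. By \eqref{e:gd}, $\eps=(\beta-1)/(z-zy)$. For $w\ge1$,
\[
(w+1)^3\big(w^2-\tfrac12\big)-4w^4=(w^5-w^4)+\tfrac12(5w^3-w^2-3w-1)\ge0,
\]
and therefore
\begin{equation}\label{e:eps}
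0\le\eps\le v^2/4.
\end{equation}
By \eqref{e:char} and \eqref{e:gd}, $g^2-zx^2=(z-1)d-g(d-zy)$. Consequently,
\begin{equation}\label{e:theta}
(1-\eta)g^2=zy(z-1)\theta,\quad \eta g^2=zy\beta\rho,\quad\text{where }\theta=1+\eps\,\frac{z-1-g}{z-1}.
\end{equation}
If $z\ge2$, then $\theta\ge1$. If $z<2$, that is, $v<\frac12$, then \eqref{e:eps} gives
\[
\theta\ge1-\frac{(z-1)(2-z)}{4z^2}\ge1-\frac1{16z^2}\ge\frac{15}{16}.
\]
In both cases
\begin{equation}\label{e:eta}
\frac1\eta=1+\frac{(z-1)\theta}{\beta\rho}\ge1+\theta v,\qquad\text{and so}\qquad1-\eta\ge\frac v2.
\end{equation}

\emph{\underline{Step 2: inequalities \eqref{e:C1} and \eqref{e:C2}.}} Divided by $z^2y^2$, the left side of \eqref{e:C1} equals
\[
(1+\eps)\big(1+\eta\eps-(1-\eta)v\big)\le(1+v^2/4)(1-v^2/4)\le1.
\]
By \eqref{e:theta}, inequality \eqref{e:C2} is equivalent to
\[
\eta(1+\eps)^2(z-1+z\eps)\le(z-1)\theta-\beta\rho\eps.
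\]
Here $z-1+z\eps\le(z-1)(1+v/4)$, and the right side is at least $z-1-2\eps\ge(z-1)\big(1-v(1-v)/2\big)$. In view of \eqref{e:eta}, it suffices to show that
\[
(1+v^2/4)^2(1+v/4)\le(1+\theta v)\big(1-v(1-v)/2\big).
\]
For $\theta=1$, the right side exceeds the left by at least $v\big(\frac14-\frac v2+\frac{19}{64}v^2\big)$. The bracket is always positive, and it exceeds $\frac1{16}$ when $v<\frac12$. Lowering $\theta$ to $\frac{15}{16}$ costs at most $v/16$, so both cases are covered.

\emph{\underline{Step 3: inequalities \eqref{e:C3} and \eqref{e:C4}.}} Multiplying by $z(1+x)/g^2$ turns \eqref{e:C3} into $\eta(1-x^2)<1-\eta g^2$. By \eqref{e:eta}, this is the same as $(g^2-x^2)\beta\rho<(z-1)\theta$. We have $g\le1-zy\le q$, $x\ge q/z$ and $q^2\beta\rho=z^2y\rho^2\le z^3y$. Also, by \eqref{e:char}, $z^2y\le1-q^2/z-pq\le1-q/z$. Using $p\le q^2/z$ in the last step, we get
\[
\frac{(g^2-x^2)\beta\rho}{z-1}\le z^2y\Big(1+\frac1z\Big)\le1+\frac pz-\frac q{z^2}\le1-\frac{pq}{z^2}.
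\]
This is less than $\theta$ if $z\ge2$. If $z<2$, then $q^2/p\le z^{3/2}<3$. Hence $p>\frac15$ and $pq>\frac1{16}$, and the same conclusion follows.

Finally, $x^2=y\beta\rho\le zy$, and the right side of \eqref{e:C4} equals $(z-1)z^2y^2\theta(1+x)$. It remains to note that $\theta(1+x)>1$. This is clear for $z\ge2$, and for $z<2$ it follows from $x\ge q/z>\frac14$. $\qed$

\medskip
We now introduce the auxiliary problem. Let $I$ be a finite set of items. A \emph{configuration} is a vector $\xi\in\{0,1\}^I$, with $1$ meaning defective. A \emph{scheme} is a decision tree that queries single items, none of them twice on a path. Each query carries one of the two \emph{tariffs}
\[
(G,D)=(zx,zy)\qquad\text{or}\qquad(G,D)=(g,d).
\]
By \eqref{e:gd} and Lemma \ref{l:constants}, both tariffs satisfy
\begin{equation}\label{e:tariffs}
G\ge g,\qquad D\ge zy>y,\qquad G+D\ge1,\qquad Gy+D=W.
\end{equation}
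The \emph{weight} of $\xi$ under a scheme is a product over the items. An item contributes $G$ if it is queried and good, $D$ if it is queried and defective, and $y$ if it is not queried. A scheme is \emph{valid} for $\U\subseteq\{0,1\}^I$ if, for every $\xi\in\U$, it queries all good items of $\xi$. Let $\Phi(\U)$ be the least total weight of $\U$ under a valid scheme, with $\Phi(\varnothing)=0$.

The first tariff is the true price of an individual test. The second charges a fresh item only what it costs under PTA in the long run.

We write $\U_{a=0}$ and $\U_{a=1}$ for the sections of $\U$ at an item $a$; they are subsets of $\{0,1\}^{I\setminus\{a\}}$. The set $\U$ is \emph{increasing} if it is closed under changing a $0$ to a $1$. Its sections are then increasing too, and $\U_{a=0}\subseteq\U_{a=1}$.

\begin{lem}\label{l:basic}
Let $a\in I$, $\Phi_0=\Phi(\U_{a=0})$ and $\Phi_1=\Phi(\U_{a=1})$.
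\begin{itemize}
\item[(a)] If $\U\cap\V=\varnothing$, then $\Phi(\U\cup\V)\ge\Phi(\U)+\Phi(\V)$. In particular, $\Phi$ is monotone under inclusion.
\item[(b)] For either tariff, $\Phi(\U)\le G\Phi_0+D\Phi_1$. Equality holds if an optimal scheme starts by querying $a$ at this tariff.
\item[(c)] If $a$ is defective throughout $\U$, then $\Phi(\U)=y\Phi_1$. If it is good throughout $\U$, then $\Phi(\U)=g\Phi_0$.
\item[(d)] For sets on disjoint collections of items, $\Phi(\U\times\V)=\Phi(\U)\Phi(\V)$. Also $\Phi(\{0,1\})=1$ and $\Phi(\{01,10,11\})=W$.
\item[(e)] If $\U$ is increasing, then $(1-y)\Phi_0+y\Phi_1\le\Phi(\U)\le g\Phi_0+d\Phi_1$. In particular, $\Phi_0\le\Phi(\U)\le\Phi_1$.
\end{itemize}
\end{lem}

\noindent\emph{Proof.} A scheme valid for a set is valid for its subsets, which gives (a). Part (b) is the decomposition according to the first query. For (c), delete the queries of $a$ by following the known answer, and use $D>y$ and $G\ge g$; the reverse inequalities are immediate.

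In (d), running one scheme after the other gives ``$\le$''. For ``$\ge$'', use induction on the number of items, and apply (b) to the first query of an optimal scheme for $\U\times\V$. If there is no query, the product is empty or consists of the all-defective configuration, and the claim is clear. The two stated values follow from \eqref{e:tariffs} and $g+d=1$.

The upper bound in (e) is a case of (b). We prove the lower bound by induction on $|I|$, looking at an optimal scheme for $\U$. If it makes no query, then $\U_{a=0}=\varnothing$ and (c) applies. If it starts with $a$, then $\Phi(\U)=G\Phi_0+D\Phi_1$, and we use $D>y$, $G+D\ge1$ and $\Phi_1\ge\Phi_0$. If it starts with $i\ne a$, we add the inequalities for $\U_{i=0}$ and $\U_{i=1}$ with coefficients $G$ and $D$. The larger side adds up to $\Phi(\U)$, and (b) applies to each term on the smaller side. $\qed$

\medskip
For a pool $S\subseteq I$, let $\U_{S=0}$ be the section in which all items of $S$ are good. Let $\U^S\subseteq\U$ consist of the configurations with a defective in $S$. Put
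\[
\Delta(\U,S)=z\big(x^{|S|}\,\Phi(\U_{S=0})+\Phi(\U^S)\big)-\Phi(\U).
\]
The next lemma is the core of the argument. It says that no pooled test improves on the auxiliary problem, whatever tests came before it. Let
\[
\kappa=z\min\big\{zyg^2-x^2(1-x),\ (1-\eta)g^2W-(z-1)x^4\big\},
\]
which is positive by Lemma \ref{l:constants}.

\begin{lem}\label{l:test}
If $\U$ is increasing and $|S|=k\ge1$, then $\Delta(\U,S)\ge0$. If $k\ge3$, then $\Delta(\U,S)\ge\kappa\,\Phi(\U_{S_0=0})$ for any $S_0\subseteq S$ with $|S_0|=\min\{k,4\}$.
\end{lem}

\noindent\emph{Proof.} References (a)--(e) are to Lemma \ref{l:basic}. The case $k=1$ follows from (c) and from (b) with the first tariff.

\emph{\underline{Step 1: pools of size two.}} Let $S=\{a,b\}$. Subscripts on $\Phi$ indicate sections of $\U$ at $a$ and $b$, and a star marks an item that is not fixed. Thus $\Phi_{01}=\Phi(\U_{a=0,b=1})$ and $\Phi_{1*}=\Phi(\U_{a=1})$. Two applications of (b) give
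\[
\Phi(\U)\le g^2\Phi_{00}+gd\,\Phi_{01}+d\,\Phi_{1*}.
\]
Apply this bound to the first term of $\Phi(\U)=\eta\Phi(\U)+(1-\eta)\Phi(\U)$. As $\eta g^2=zx^2$, it is enough to prove that
\begin{equation}\label{e:key}
(1-\eta)\Phi(\U)+\eta d\,(g\Phi_{01}+\Phi_{1*})\le z\,\Phi(\U^S).
\end{equation}
The larger side of \eqref{e:key} is a single term, so we can use induction on $|I|$ along an optimal scheme for $\U^S$. There are four cases.

\emph{The scheme makes no query.} Then $\U$ is empty or consists of the all-defective configuration. Indeed, any other increasing set contains a configuration with exactly one good item, and that configuration lies in $\U^S$. So \eqref{e:key} reduces to $(1-\eta)y+\eta d\le zy$, which follows from \eqref{e:C1} and $d\ge zy$.

\emph{It starts with $i\notin S$.} Add the inequalities \eqref{e:key} for $\U_{i=0}$ and $\U_{i=1}$ with the coefficients $G$ and $D$ of this query. The right side adds up to $z\Phi(\U^S)$, and (b) applies to each term on the left.

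In the two remaining cases, let $(G,D)$ be the tariff of the first query, and put
\[
A=Gzy-\eta gd,\qquad B=zD-d,\qquad K=\eta d\,(d/y-1)>0.
\]
By \eqref{e:tariffs} and \eqref{e:char}, $Gzy+zD=zW=1-\eta g^2$, and hence $A+B=(1-\eta)g$. Moreover, $A\ge g(zy-\eta d)$ and $B\ge z^2y-d$. Thus \eqref{e:C2} and \eqref{e:C1} give
\begin{equation}\label{e:AB}
A\ge Kd/g,\qquad B\ge K.\end{equation}
They also give $\eta d\le zy$, which we use in Step 2.

\emph{It starts with $a$.} Then $\Phi(\U^S)=Gy\Phi_{01}+D\Phi_{1*}$ by (c). Since $\Phi(\U)\le g\Phi_{0*}+d\Phi_{1*}$, the right side of \eqref{e:key} exceeds the left by at least
\[
A(\Phi_{01}-\Phi_{0*})+B(\Phi_{1*}-\Phi_{0*}).
\]
Both differences are nonnegative by (e).

\emph{It starts with $b$.} Then $\Phi(\U^S)=Gy\Phi_{10}+D\Phi_{*1}$. We use $\Phi(\U)\le g\Phi_{*0}+d\Phi_{*1}$ and $\Phi_{1*}\le g\Phi_{10}+d\Phi_{11}$. The right side of \eqref{e:key} then exceeds the left by at least
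\begin{equation}\label{e:bfirst}
A(\Phi_{10}-\Phi_{*0})+B(\Phi_{*1}-\Phi_{*0})-\eta d\,(g\Phi_{01}+d\Phi_{11}-\Phi_{*1}).
\end{equation}
Again the first two differences are nonnegative. Part (e) also gives
\[
y(\Phi_{11}-\Phi_{01})\le\Phi_{*1}-\Phi_{01},\qquad g(\Phi_{*0}-\Phi_{00})\le d(\Phi_{10}-\Phi_{*0}).
\]
Therefore
\begin{align*}
\eta d\,(g\Phi_{01}+d\Phi_{11}-\Phi_{*1})&\le K(\Phi_{*1}-\Phi_{01})\le K(\Phi_{*1}-\Phi_{00})\\
&\le K(\Phi_{*1}-\Phi_{*0})+\frac{Kd}{g}(\Phi_{10}-\Phi_{*0}).
\end{align*}
By \eqref{e:AB}, the quantity \eqref{e:bfirst} is nonnegative. This proves \eqref{e:key}.

\emph{\underline{Step 2: pools of size three.}} Let $S=\{a,b,c\}$, with subscripts now referring to these three items. Split $\U^S$ into $\mathcal P=\U^{\{a,b\}}$ and the set $\mathcal Q$ of its configurations with pattern $001$ on $S$. We claim that
\begin{equation}\label{e:three}
\Phi(\U^S)\ge\Phi(\mathcal P)+g^2y\,\Phi_{001}+g^2(zy-y)\Phi_{000}.
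\end{equation}
Take an optimal scheme for $\U^S$. On $\mathcal P$, delete each query of $a$ or $b$ that is made after the other one has been found good. On $\mathcal Q$, delete each query of $c$. In both cases follow the answer ``defective''. The resulting schemes are valid for $\mathcal P$ and $\mathcal Q$ respectively, and no weight increases. Since $\Phi(\mathcal Q)=g^2y\Phi_{001}$, it remains to show that the deletions save at least the last term of \eqref{e:three}.

For $\zeta\in\U_{S=0}$, all three extensions of $\zeta$ with one defective in $S$ belong to $\U^S$. Run the original scheme, answering the queries outside $S$ according to $\zeta$. If the first query in $S$ is $c$, declare $c$ defective. Otherwise declare the first queried item of $S$ good and the second defective. Declare the rest of $S$ good. The queries just mentioned do occur, because the scheme is valid for the three extensions.

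This selects one extension of $\zeta$, and the query of its defective item in $S$ is one of those deleted. The saving on this extension is at least $g^2(zy-y)\omega(\zeta)$, where $\omega(\zeta)$ is the contribution of the items outside $S$ to its weight. Our answers on $S$ depend only on the preceding history. The runs therefore form a scheme on $I\setminus S$ that is valid for $\U_{S=0}$, and so $\sum_\zeta\omega(\zeta)\ge\Phi_{000}$. This proves \eqref{e:three}.

By Step 1 and (b), $\Phi(\U)\le z\big(x^2g\Phi_{000}+x^2d\Phi_{001}+\Phi(\mathcal P)\big)$. Together with \eqref{e:three}, this yields
\[
\Delta(\U,S)/z\ge\big(x^3-x^2g+g^2(zy-y)\big)\Phi_{000}+(g^2y-x^2d)\Phi_{001}.
\]
The last coefficient is nonnegative because $\eta d\le zy$, and $\Phi_{001}\ge\Phi_{000}$. Hence
\[
\Delta(\U,S)\ge z\big(zyg^2-x^2(1-x)\big)\Phi_{000}\ge\kappa\Phi_{000}.
\]

\emph{\underline{Step 3: larger pools.}} We use induction on $k\ge4$. Choose distinct $a,b\in S_0$, and let $S'=S\setminus\{a,b\}$, $\V=\U_{a=0,b=0}$ and $\mathcal P=\U^{\{a,b\}}$. The inequalities $\Delta(\U,\{a,b\})\ge0$ and $\Delta(\V,S')\ge0$ give
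\[
\Phi(\U)\le z\big(zx^k\Phi(\U_{S=0})+zx^2\Phi(\V^{S'})+\Phi(\mathcal P)\big).
\]
On the other hand, $\Phi(\U^S)\ge\Phi(\mathcal P)+g^2\Phi(\V^{S'})$ by (a) and (c). Thus
\[
\Delta(\U,S)/z\ge(1-\eta)g^2\,\Phi(\V^{S'})-(z-1)x^k\,\Phi(\U_{S=0}).
\]
Because $\U$ is increasing, $\V^{S'}$ contains $\{01,10,11\}\times\U_{S_0=0}$, where the first factor refers to $S_0\setminus\{a,b\}$. So $\Phi(\V^{S'})\ge W\Phi(\U_{S_0=0})$ by (d). Finally, $x^k\le x^4$, and $\Phi(\U_{S=0})\le\Phi(\U_{S_0=0})$ by (e). The claim follows. $\qed$

\medskip\noindent\emph{Proof of Theorem \ref{t:main}.} At any stage of an algorithm, let $I$ be the set of items that have not appeared in a negative test. The other items are good and can be removed from later pools. The configurations on $I$ that agree with the outcomes so far form an increasing set $\U$. Define the \emph{value} of the stage as
\[
\sum_{\xi\in\U}x^{|I|-|\xi|}\,y^{|\xi|}\,z^{t(\xi)},
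\]
where $|\xi|$ is the number of defectives and $t(\xi)$ is the number of tests still to be made on $\xi$.

We show by induction on the remaining depth that the value is at least $\Phi(\U)$. If no test remains, then $\U$ is an increasing set with at most one element, and the value equals $\Phi(\U)$. A test of an empty pool only multiplies the value by $z$. If the next pool is $S\ne\varnothing$, then a negative outcome leads to $\U_{S=0}$ and a positive one to $\U^S$. By induction, the value is at least
\begin{equation}\label{e:value}
z\big(x^{|S|}\Phi(\U_{S=0})+\Phi(\U^S)\big)=\Phi(\U)+\Delta(\U,S),
\end{equation}
and Lemma \ref{l:test} completes the step. At the start, the value is $\alpha^{-n}\Mean z^T$ and $\Phi(\{0,1\}^n)=1$. Hence $\Mean z^T\ge\alpha^n$.

For the upper bound, put $V_n=\alpha^{-n}M_n$. By \eqref{e:rec}, $V_0=1$, $V_1=\beta$ and
\begin{equation}\label{e:V}
V_n=z^2y\,V_{n-1}+(zx^2+z^2xy)V_{n-2}.
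\end{equation}
The two coefficients sum to $1$ by \eqref{e:char}. Hence $1\le V_n\le\beta$, and $M_n\le z\alpha^{n-1}$. The bound $\beta\le\sqrt z$ gives $\lambda^{-1}\ln\beta\le\frac12$, which proves the last assertion. $\qed$

\medskip\noindent\emph{Proof of Theorem \ref{t:cutoff}.} By \eqref{e:rec}, $M_2-z^2=z(z-1)(pz-q^2)$. If $0<\lambda<\lambda_*$, then applying PTA to two items and testing the others singly is strictly better than individual testing.

Now let $\lambda\ge\lambda_*$. If $p<p_U$, then $\alpha(\lambda_*)=\e^{\lambda_*}$. Jensen's inequality and Theorem \ref{t:main} give $C_\lambda(T)\ge C_{\lambda_*}(T)\ge n$ for every algorithm. If $p\ge p_U$, then $C_\lambda(T)\ge\Mean T\ge n$ by Ungar's theorem \cite{ungar}, which extends to $p=p_U$ by continuity. $\qed$

\medskip\noindent\emph{Proof of Theorem \ref{t:exact}.} It suffices to consider algorithms that never make a test whose outcome is already certain. An identified defective contributes a factor $y$ both to the value and to $\Phi$, and we drop such items. Call a stage \emph{regular of type $(j,m)$} if the remaining set is
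\[
\U=\{01,10,11\}^j\times\{0,1\}^m,
\]
that is, there are $j$ disjoint contaminated pairs and $m$ free items. Then $\Phi(\U)=W^j$. At such a stage, call a test \emph{regular} if its pool is one free item, two free items, or one member of a contaminated pair.

\emph{\underline{Step 1: irregular tests are costly.}} We claim that, for $\lambda$ close enough to $\lambda_*$, every irregular test at every regular stage satisfies
\begin{equation}\label{e:gap}
\Delta(\U,S)>(\beta-1)\Phi(\U).
\end{equation}
Fixing a free item as good leaves $\Phi$ unchanged. Fixing one member of a contaminated pair as good multiplies $\Phi$ by $y/W\ge y$. The pool does not contain a whole contaminated pair, so Lemma \ref{l:test} gives $\Delta(\U,S)\ge\kappa y^4\Phi(\U)$ whenever $|S|\ge3$.

Two kinds of irregular pools of size two remain. By Lemma \ref{l:basic}(d), the ratio $\Delta(\U,S)/\Phi(\U)$ depends only on the kind, and not on $j$ or $m$. We compute it at $\lambda=\lambda_*$. There $\beta=1$, both tariffs equal $(q,p)$, and
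\[
x=\frac pq,\quad y=x^2,\quad W=x,\quad z=\frac qx,\quad q=\frac1{1+x},\quad \gamma:=1-x-x^2>0.
\]

Suppose first that $S$ consists of a free item and a member of a contaminated pair. A positive outcome creates a path of two contaminated pairs on three items. Querying first an end or the centre, we find that its $\Phi$-value is
\[
\min\{qy+pW,\ qy^2+p\}=p\min\{2x,\ 1+x^3\}=2px,
\]
because $1+x^3-2x=(1-x)\gamma$. The ratio is thus
\[
\frac{z(x^2y+2px)}{W}-1=q^2(1-x)\gamma>0.
\]

Suppose next that $S$ consists of members of two different contaminated pairs. A positive outcome creates a path on four items, whose $\Phi$-value is
\[
\min\{qyW+2p^2x,\ qy^2+pW\}=px\min\{x+2p,\ 1+x^2\}.
\]
A negative outcome leaves two identified defectives, with $\Phi$-value $y^2$. The ratio is therefore
\[
\min\Big\{q^3(2-x^2-x^3)\gamma,\ \frac{q^2}{x}(1-x^3)\gamma\Big\}>0.
\]

These two ratios, $\kappa y^4$ and $\beta$ are continuous in $\lambda$. At $\lambda_*$ the first three are positive and $\beta=1$. So there is $\lambda_0\in[\frac23\lambda_*,\lambda_*)$, depending only on $p$, such that \eqref{e:gap} holds throughout $[\lambda_0,\lambda_*]$.

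\emph{\underline{Step 2: induction over regular stages.}} Fix such a $\lambda$ and define
\[
F(0,m)=V_m,\qquad F(j,m)=zxy\,F(j-1,m)+zy\,F(j-1,m+1).
\]
Then $W^j\le F(j,m)\le\beta W^j$, and each sequence $F(j,\cdot)$ satisfies \eqref{e:V}. We show by induction on the remaining depth that a regular stage of type $(j,m)$ has value at least $F(j,m)$. If no test remains, then $j=m=0$ and this is clear.

If the next test is irregular, then \eqref{e:value} and \eqref{e:gap} show that the value exceeds $\beta W^j\ge F(j,m)$. A regular test leads to regular stages, so the inductive hypothesis bounds the value from below as follows.
\begin{itemize}
\item One free item: $(zx+zy)F(j,m-1)\ge\beta W^j\ge F(j,m)$.
\item Two free items: $zx^2F(j,m-2)+zF(j+1,m-2)=F(j,m)$, by \eqref{e:V}.
\item One member of a pair: $zxyF(j-1,m)+zyF(j-1,m+1)=F(j,m)$.
\end{itemize}
The initial stage has type $(0,n)$. Hence $\Mean z^T\ge\alpha^nV_n=M_n$ for every algorithm. $\qed$

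\medskip\noindent\emph{Proof of Corollary \ref{c:admissible}.} Take $\varphi(t)=\e^{\lambda t}$. By Theorem \ref{t:exact}, $\Mean\e^{\lambda T}=\Mean\e^{\lambda T_n}$ on the interval $[\lambda_0,\lambda_*]$. Both sides are polynomials in $\e^\lambda$, so their coefficients agree. $\qed$

\medskip\noindent\emph{Proof of Proposition \ref{p:half}.} While at least three items are unclassified, test three together. If the test is positive, test them singly in order until a defective is found, deducing that the third is defective when the first two are good. Return the items after that defective to the unclassified set. Test the last one or two items singly. The moment generating function $M_n'$ of this algorithm satisfies
\[
M_n'=pz^2M_{n-1}'+pqz^3M_{n-2}'+(pq^2z^3+q^3z)M_{n-3}'.
\]
Its growth rate is smaller than $\alpha$ as soon as
\[
\frac{pz^2}{\alpha}+\frac{pqz^3}{\alpha^2}+\frac{pq^2z^3+q^3z}{\alpha^3}<1.
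\]
By \eqref{e:alpha}, $\alpha\ge q\sqrt z$, so the left side is at most $3pz^2/q+z^{-1/2}$. For $z=(q^2/p)^c$ with $0<c<\frac12$, this tends to $0$ as $p\to0$. $\qed$

\end{document}
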